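# Tight Error Tradeoffs for Private Euclidean Near Neighbor Counting with Oblivious Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Indyk, Mahabadi and Narayanan showed how to privately count the points of a high-dimensional Euclidean dataset that lie near a query, when points at distance between $r$ and $cr$ may be counted or ignored. Their additive error is $n^{O(1/c^2)}$, on top of a $1\pm o(1)$ multiplicative error. They asked whether a tradeoff between $c$ and the additive error is necessary.

We determine this tradeoff for data structures that, like theirs, have *oblivious ranges*: each answer is a noisy count over a random range drawn independently of the data. Fix $c\ge1$, $a\in[0,1]$ and constant privacy parameters. In this class, the optimal additive error under multiplicative error of order $n^{-a}$ is $n^{\Theta(1/c^2+\sqrt a/c)}$. Thus their exponent has the right order, and removing the multiplicative error raises it to $\Theta(1/c)$. If the noise bound also holds for datasets of every size, the optimal purely additive exponent is exactly $\frac4\pi\arctan\frac1c$.

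We also construct at most $n$ points on which every set system sandwiched between the balls of radius $r$ and $cr$ has hereditary discrepancy $n^{\Omega(1/(c\sqrt{\log 2c}))}$.

## 1 Introduction

A range counting structure stores a multiset $X$ of at most $n$ points and estimates how many of them fall in a query range. Under differential privacy [DMNS06], the achievable error is governed by the discrepancy of the ranges [MN12], which for Euclidean balls is polynomial in $n$. Huang and Yi [HY21] therefore studied a relaxation, *$(c,r)$-near neighbor counting*, in which any value between $|X\cap B(q,r)|$ and $|X\cap B(q,cr)|$ is a correct answer to the query $q$. Their error is polylogarithmic in $n$ but exponential in the dimension.

Andoni, Indyk, Mahabadi and Narayanan [AIMN23] removed the dependence on the dimension. They obtained multiplicative error $1\pm o(1)$ and additive error $n^{\rho+o(1)}$, where
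$$\rho=\frac{4c^2}{(c^2+1)^2}.$$
They also proved a polynomial lower bound for $\ell_\infty$ with $c<3$, and left the Euclidean case open.

Their lower bound uses instances with no data point in any query's annulus $B(q,cr)\setminus B(q,r)$. Such instances cannot be hard when $c\ge3$, because the triangle inequality forces the near neighbor sets of any two queries to be equal or disjoint. A lower bound for large $c$ must handle the algorithm's freedom inside the annulus.

**Our contribution.** We prove such a bound for algorithms that fix the treatment of the annulus before seeing the data. All distances are Euclidean.

**Definition 1.1.** A data structure first draws a public random seed, independently of the data and the queries. The seed determines weights $w(q,p)\in[0,1]$ for $q,p\in\mathbb R^d$. Write $w(q,X)=\sum_{p\in X}w(q,p)$. Given $X$, the structure publishes a function $\mathrm{ans}:\mathbb R^d\to\mathbb R$.

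For $\alpha\ge1$, we call it a *$(\zeta,\alpha)$-counter with oblivious ranges* if the following hold for every $q$ and all datasets $X$ of at most $n$ points.

1. **(Privacy)** For every value of the seed, the output is $(\epsilon,\delta)$-differentially private.
2. **(Accuracy)** With probability at least $2/3$,
$$(1-\zeta)|X\cap B(q,r)|-\alpha\le \mathrm{ans}(q)\le(1+\zeta)|X\cap B(q,cr)|+\alpha .$$
3. **(Noise)** $\mathbb E\,(\mathrm{ans}(q)-w(q,X))^2\le\alpha^2$.

Probabilities and expectations include the seed. The noise is *size-independent* if conditions 1 and 3 hold for all finite datasets.

Condition 3 is the substantive restriction. It allows the noise to be biased, correlated across queries, and dependent on the data.

Each copy of the structure of [AIMN23] is such a counter, with size-independent noise, $\zeta=o(1)$ and $\alpha=n^{\rho+o(1)}$ for constant $\epsilon,\delta$. There, $w(q,p)$ indicates that $q$ visits the leaf containing $p$. The noise is at most a constant times the number of visited leaves. This number is a generation size in a supercritical branching process with binomial offspring, so its second moment is $n^{2\rho+o(1)}$. Their final answer is a median over copies, and our lower bounds apply to the copies.

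**Theorem 1.2.** *There is an absolute constant $\kappa>0$ with the following property. Fix $c\ge1$, $a\in[0,1]$, $r>0$, $0<\epsilon\le1$ and $0<\delta\le1/10$. Let $n$ be sufficiently large, and put $\zeta=n^{-a}/4$.*

1. ***(Lower bound)*** *In dimension $d\ge(\ln n)/5$, every $(\zeta,\alpha)$-counter with oblivious ranges has*
$$\alpha\ge n^{\kappa(1/c^2+\sqrt a/c)}.$$
2. ***(Upper bound)*** *In every dimension there is such a counter, with size-independent noise and*
$$\alpha\le n^{2(1/c^2+\sqrt a/c)+o(1)}.$$

The case $a=0$ shows that polynomial additive error is necessary in this class for every $c$, and that the exponent of [AIMN23] is optimal up to a constant factor. An exponent $O(1/c^2)$ is attainable precisely when $a=O(1/c^2)$.

The case $a=1$ amounts to having no multiplicative error, since then $\zeta n<1$. For size-independent noise we find this exponent exactly.

**Theorem 1.3.** *Fix $c>1$ and $r,\epsilon,\delta$ as above, and let $d\ge\ln^2n$. The optimal $\alpha$ for a $(0,\alpha)$-counter with oblivious ranges and size-independent noise is $n^{\rho^*\pm o(1)}$, where*
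$$\rho^*=\frac4\pi\arctan\frac1c=\frac2\pi\arcsin\sqrt\rho .$$

For example, at $c=10$ we have $\rho\approx0.039$ and $\rho^*\approx0.127$.

Finally, polynomial discrepancy persists even when the ranges are tailored to a known point set. The next theorem is a Euclidean counterpart, valid for every $c$, of the Chazelle–Lvov bound [CL01] behind the $\ell_\infty$ result of [AIMN23].

**Theorem 1.4.** *Fix $c\ge1$. For sufficiently large $n$ there are a set $P$ of at most $n$ points in dimension $O(\log n)$ and a radius $r$ with the following property. If $M\in[0,1]^{P\times P}$ equals $1$ on pairs at distance at most $r$ and $0$ on pairs at distance more than $cr$, then*
$$\gamma_2(M)\ge n^{\Omega(1/(c\sqrt{\log 2c}))}.$$
*A bound of the same form holds for the hereditary discrepancy of any sets $R_q\subseteq P$, $q\in P$, with $P\cap B(q,r)\subseteq R_q\subseteq B(q,cr)$. The implied constants are absolute.*

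Our privacy lower bounds do not cover algorithms whose ranges adapt to the private data, so we do not settle the question of [AIMN23] in its unrestricted form. Our upper bounds concern error only, and we make no claim about running time.

**Overview of the techniques.** Let $F(t)$ be the average weight of a Gaussian pair $(q,p)$ whose squared distance is proportional to $t$. After we discard queries on which the seed fails, accuracy makes $F$ nearly constant for small $t$ and nearly zero for $t$ of order $c^2$.

A tracing attack shows that privacy bounds the first $\Theta(\log n)$ scaled derivatives of $F$ by $O(\alpha)$. The attack reaches only these derivatives, because the dataset has only $n$ points. However, the ranges are oblivious, so we may run it around a random center at any scale, and every scale constrains the same function $F$. This lets us replace a smoothing of $F$ by a function that is analytic and bounded by $\alpha\cdot\mathrm{polylog}\,n$ on the whole right half-plane.

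Harmonic measure then limits how quickly this function can change. The near constraint influences a point $s$ with weight about $1/s$, and the far constraint with weight about $s/c^2$. When both constraints have polynomial precision, they conflict at $s\approx c$. This produces the exponent $1/c$.

### 1.1 Related work

The closest work is [AIMN23]. Aumüller, Boninsegna and Silvestri [ABS25] gave a simpler filter-based structure with comparable guarantees. The upper bound in Theorem 1.2 is a continuous version of the asymmetric filters of [ALRW17, AIMN23], with a wider gap between the two thresholds. The main new part of that theorem is the lower bound.

Ghazi et al. [GGK+25] answer any finite family of counting queries with multiplicative error $1\pm\zeta$. Their additive error is $1/\zeta$ times a polylogarithm of $n$, the number of queries and the domain size. Their algorithm adapts to the data. It shows that, for constant $\zeta$, one should not expect Theorem 1.2 to hold without a restriction on the algorithm.

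Adibelli and Tomon [AT26], building on work of Goh and Hatami, construct Boolean matrices with constant randomized communication cost and polynomial $\gamma_2$ norm. Such matrices have constant margin, and so give Euclidean instances with empty annuli for $c$ sufficiently close to $1$. Theorem 1.4 covers every $c$. The links between privacy, discrepancy and factorization are developed in [MN12, MNT20, ENU20].

Several of our tools have earlier sources. O'Donnell, Wu and Zhou [OWZ14] bound locality-sensitive hashing by studying collision probability as a function of noise. Their argument uses log-convexity, which general weights lack. Our attack is in the spirit of [DSS+15]. The passage to analytic functions uses Williamson's representation of multiply monotone functions [Wil56]. Harmonic measure is a classical tool for such extremal problems; see [Ran95, BE97].

## 2 Preliminaries

**Differential privacy.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for all events $S$ and all $X,X'$ that differ by adding or removing one point.

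Suppose a point is included with probability $1/2$. An observer who knows the rest of the dataset then guesses its membership wrongly with probability at least $(1-\delta)/(1+e^\epsilon)$. For our parameters this exceeds $1/5$. All random functions are assumed jointly measurable, and integrating the published function is post-processing.

**Factorization.** The norm $\gamma_2(M)$ is the least $R$ for which $M(q,p)=\langle u_q,v_p\rangle$ with $\|u_q\|\le1$ and $\|v_p\|\le R$. A matrix with at most $n$ rows has hereditary discrepancy $\Omega(\gamma_2(M)/\log n)$ [MNT20].

**Lemma 2.1 (Gaussian mechanism).** *Suppose that $w(q,p)=\langle u_q,v_p\rangle\in[0,1]$ in a separable Hilbert space, with $\|u_q\|\le1$, $\|v_p\|\le R$ and $R\ge1$. Suppose also that $w\ge1-\zeta-R/n$ at distances at most $r$, and $w\le R/n$ at distances more than $cr$. Then there is a $(\zeta,\alpha)$-counter with oblivious ranges and size-independent noise, where $\alpha=O(R\sqrt{\log(1/\delta)}/\epsilon)$.*

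*Proof.* Add to $w(q,X)$ a centered Gaussian process with covariance $\sigma^2\langle u_q,u_{q'}\rangle$. The vector $\sum_{p\in X}v_p$ has sensitivity at most $R$, so a choice $\sigma=O(R\sqrt{\log(1/\delta)}/\epsilon)$ gives privacy [HRW13]. Chebyshev's inequality gives accuracy with $\alpha=R+2\sigma$. $\square$

**Harmonic measure.** Let $\mathbb H=\{z:\operatorname{Re}z>0\}$, and let $E\subset(0,\infty)$ be a union of one or two intervals, closed in $\mathbb H$. Write $h(s,E)$ for the probability that planar Brownian motion from $s>0$ hits $E$ before leaving $\mathbb H$. Let $\nu_{s,E}$ be the law of the hitting point, conditioned on this event. If $s\in E$, then $h=1$ and $\nu_{s,E}$ is the point mass at $s$.

If $G$ is analytic on $\mathbb H$ and $|G|\le B$, then
$$|G(s)|\le B^{1-h(s,E)}\Big(\int|G|\,d\nu_{s,E}\Big)^{h(s,E)}.\tag{1}$$
This form of the two-constants theorem [Ran95] follows from subharmonicity of $\ln|G|$ and Jensen's inequality.

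For $T>1$, put $J_T(z)=(z+T/z)/(T+1)$. Then
$$h(s,(0,1])=\tfrac2\pi\arcsin\tfrac1s\quad(s\ge1),\qquad h\big(s,(0,1]\cup[T,\infty)\big)=\tfrac2\pi\arcsin J_T(s)\quad(1\le s\le T).\tag{2}$$
Indeed, $1/z$ and $J_T$ map the respective slit domains into $\mathbb H\setminus[1,\infty)$. They send the slits to $[1,\infty)$ and the imaginary axis to itself. The bounded harmonic function $\frac2\pi\operatorname{Re}\arcsin$ has boundary values $1$ and $0$ on these two sets.

**Lemma 2.2.** *Let $2\le s\le T$. There are probability measures $\nu$ on $[1,2]$ and $\nu'$ on $[T,2T]$ such that, for $\eta\le1\le B$ and every $G$ analytic on $\mathbb H$ with $|G|\le B$,*
$$\int|G|\,d\nu\le\eta\ \Rightarrow\ |G(s)|\le B\eta^{1/(2s)},\qquad \int|G|\,d\nu'\le\eta\ \Rightarrow\ |G(s)|\le B\eta^{s/(4T)}.$$
*If $s=2$, then $\nu$ is the point mass at $2$.*

*Proof.* Stopping the Brownian motion at the line $\operatorname{Re}z=1$ and using (2) gives
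$$h(s,[1,2])\ge\frac2\pi\arcsin\frac1{s-1}\ge\frac1{2s}.$$
The first claim follows from (1). For the second, apply the first to $z\mapsto G(2T/z)$ at the point $2T/s\ge2$. $\square$

## 3 Lower Bound

This section proves part 1 of Theorem 1.2. We may choose $r$ by rescaling, and we may lower the dimension by restricting to a subspace.

### 3.1 Setup

Fix a $(\zeta,\alpha)$-counter with oblivious ranges on $\mathbb R^d$. For $0<t<2n$, let $\mathcal D_t$ be the law of a jointly Gaussian pair $(q,p)$ with both marginals $\mathcal N(0,nI)$ and cross-covariance $(n-t)I$. Under $\mathcal D_t$, the squared distance $\|q-p\|^2$ is distributed as $2t\chi^2_d$.

A *mask* is a function $g:\mathbb R^d\to\{0,1\}$ that may depend on the seed, but not on the data. Given a mask, define
$$\theta=\mathbb E\,g(q),\qquad F(t)=\mathbb E_{\mathcal D_t}[g(q)\,w(q,p)].$$
The law of $q$ does not depend on $t$, so $0\le F(t)\le\theta$.

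We use two standard Chernoff bounds. If $V$ is $\chi^2_d$, or is a Gamma variable of shape $d$ and scale $1$, then
$$\Pr[V\ge2d]\le e^{-d/11},\qquad\Pr[V\le d/2]\le e^{-d/11}.\tag{3}$$

### 3.2 Consequences of accuracy and privacy

**Accuracy:** The counter succeeds only with constant probability. The mask keeps the queries for which the seed is good.

**Lemma 3.1 (Accuracy).** *Let $\mathcal D_{\rm near}$ and $\mathcal D_{\rm far}$ be mixtures of the laws $\mathcal D_t$. Suppose that $\|q-p\|>r$ has probability at most $\tau$ under the first, and $\|q-p\|\le cr$ has probability at most $\tau$ under the second. Then there is a mask with $\theta\ge1/7$ such that*
$$\mathbb E_{\mathcal D_{\rm near}}[g(1-w)]\le2\zeta\theta+\frac{46\alpha}n+\tau,\qquad\mathbb E_{\mathcal D_{\rm far}}[gw]\le\frac{46\alpha}n+\tau .$$

*Proof.* Fix $q$. Let $X$ consist of $n$ independent samples of $p$ from $\mathcal D_{\rm near}$, conditioned on $q$ and on $\|q-p\|\le r$.

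Given the seed, $Y=n-w(q,X)$ has some mean $y$ and variance at most $y$. Hence $Y\ge y-6\sqrt y\ge y/2-18$ with probability at least $35/36$. The noise is at most $4\alpha$ in absolute value with probability at least $15/16$. If the answer is also accurate, then $Y\le\zeta n+5\alpha$. Therefore
$$y\le2\zeta n+46\alpha$$
with probability at least $\frac23-\frac1{16}-\frac1{36}>\frac47$. This last event depends only on the seed.

Now sample $X$ from $\mathcal D_{\rm far}$, conditioned on $q$ and on $\|q-p\|>cr$. By the same argument, with probability more than $4/7$ the mean of $w(q,X)$ given the seed is at most $46\alpha$.

Set $g(q)=1$ when both events hold. This has probability at least $1/7$. Average over $q$, and add $\tau$ for the pairs excluded by the conditioning. $\square$

**Privacy:** The next lemma bounds the trace of the masked weights on any space of functions that a dataset can sample well.

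**Lemma 3.2 (Privacy).** *Let $\mu$ be a probability measure on $\mathbb R^d$, and let $\varphi=(\varphi_1,\dots,\varphi_N)$ be orthonormal in $L_2(\mu)$. Suppose that $\mathbb E_\mu\|\varphi\|^4\le m$, and that conditions 1 and 3 of Definition 1.1 hold for datasets of at most $m$ points. Then, for every mask $g$ and all fixed signs $\xi_i\in\{-1,1\}$,*
$$\Big|\sum_{i=1}^N\xi_i\,\mathbb E\iint\varphi_i(q)\,g(q)w(q,p)\,\varphi_i(p)\,d\mu(q)\,d\mu(p)\Big|\le7\alpha .$$

*Proof.* Draw $p_1,\dots,p_m$ independently from $\mu$. Draw $x\in\{0,1\}^m$ uniformly, and let $X=\{p_j:x_j=1\}$. With inner products in $L_2(\mu)$, put
$$K_j=\sum_i\xi_i\varphi_i(p_j)\varphi_i,\qquad k_j=\langle K_j,\,g\,w(\cdot,p_j)\rangle,$$
$$e=g\cdot(\mathrm{ans}-w(\cdot,X)),\qquad Z_j=\langle K_j,e\rangle .$$
The sum in the statement equals $\mathbb E\,k_j$.

Condition on the seed and on $p_1,\dots,p_m$, and write $\mathbb E'$ for the conditional expectation. An observer who knows all bits except $x_j$ can compute
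$$\Big\langle K_j,\ g\cdot\Big(\mathrm{ans}-\sum_{l\ne j}x_lw(\cdot,p_l)\Big)\Big\rangle=k_jx_j+Z_j .$$
This reveals $x_j$ whenever $|Z_j|<|k_j|/2$. The observer errs with probability at least $1/5$, so $\mathbb E'Z_j^2\ge k_j^2/20$.

Let $\Sigma=\frac1m\sum_j\varphi(p_j)\varphi(p_j)^{\top}$. By Bessel's inequality, $\frac1m\sum_jZ_j^2\le\|\Sigma\|_{\rm op}\|e\|^2$. Hence
$$\frac1m\sum_j|k_j|\le\sqrt{20\,\|\Sigma\|_{\rm op}\ \mathbb E'\|e\|^2}.$$
We have $\mathbb E\|\Sigma-I\|_F^2\le\mathbb E_\mu\|\varphi\|^4/m\le1$, so $\mathbb E\|\Sigma\|_{\rm op}\le2$. The noise condition gives $\mathbb E\|e\|^2\le\alpha^2$. By Cauchy–Schwarz, $|\mathbb E\,k_j|\le\sqrt{40}\,\alpha\le7\alpha$. $\square$

### 3.3 Analysis

We apply Lemma 3.2 to Hermite polynomials, around a random center and at every scale. Write
$$F_j(\sigma)=\frac{(-\sigma)^jF^{(j)}(\sigma)}{j!}.$$

**Lemma 3.3 (Derivatives).** *For every mask, $0<\sigma\le n$ and $-1<y<1$,*
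$$F(\sigma(1-y))=\sum_{j\ge0}F_j(\sigma)\,y^j.\tag{4}$$
*Moreover:*

1. *If $d\le(\ln n)/5$, then $|F_j(\sigma)|\le7\alpha$ for all $j\le d$.*
2. *If the noise is size-independent, then $\sum_j|F_j(\sigma)|\le7\alpha$ in every dimension.*

*Proof.* Draw $u\sim\mathcal N(0,(n-\sigma)I)$, and then a $y$-correlated Gaussian pair $(q,p)$ with marginals $\mu_u=\mathcal N(u,\sigma I)$. The resulting law is exactly $\mathcal D_{\sigma(1-y)}$.

Let $\varphi_\beta$, for multi-indices $\beta$, be the orthonormal Hermite polynomials of $\mu_u$. By Mehler's formula, given $u$ the pair has density
$$\sum_\beta y^{|\beta|}\varphi_\beta(q)\varphi_\beta(p)$$
with respect to $\mu_u\times\mu_u$, with convergence in $L_2$. So $F(\sigma(1-y))$ is a power series in $y$, whose $j$th coefficient is
$$\mathbb E\sum_{|\beta|=j}\iint\varphi_\beta(q)\,g(q)w(q,p)\,\varphi_\beta(p)\,d\mu_u(q)\,d\mu_u(p).$$
Its absolute value is at most $N_j=\binom{d+j-1}j$, so the series converges for $|y|<1$. Differentiating at $y=0$ identifies the coefficient as $F_j(\sigma)$.

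Gaussian hypercontractivity gives $\mathbb E\varphi_\beta^4\le9^{|\beta|}$ [O'D14]. Under the assumptions of part 1, the vector $\varphi$ of degree-$j$ polynomials therefore satisfies
$$\mathbb E\|\varphi\|^4\le N_j^2\,9^j\le144^d\le n .$$
Apply Lemma 3.2 with $m=n$ for each $u$, and average.

For part 2, use all the polynomials up to any fixed degree, giving degree $j$ the sign of $F_j(\sigma)$. We may take $m$ as large as needed. $\square$

Part 1 controls only $d$ derivatives. A small amount of smoothing turns this into a bound on all of $\mathbb H$. Let $\Gamma$ be a Gamma variable of shape $d$ and scale $1$. Let $U$ be $d/\Gamma$, conditioned to lie in $[1/2,2]$.

**Lemma 3.4 (Analytic approximation).** *Fix $T\ge2$. Let $n$ be sufficiently large, $d=\lfloor(\ln n)/5\rfloor$ and $B=7\alpha d(1+\ln2n)$. For every mask there is a function $f$, analytic on $\mathbb H$, with $|f|\le B$ and*
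$$|f(z)-\mathbb E\,F(zU)|\le5Be^{-d/11}\qquad\text{for all }z\in[1,2T].$$

*Proof.* Taylor's formula at $n$, with integral remainder, gives for $0<t\le n$
$$F(t)=\sum_{j<d}F_j(n)\Big(1-\frac tn\Big)^j+d\int_t^nF_d(\sigma)\Big(1-\frac t\sigma\Big)^{d-1}\frac{\mathrm d\sigma}\sigma .$$
Let $C_0=\sum_{j<d}F_j(n)$, and define
$$F^*(t)=C_0+d\int_{1/2}^nF_d(\sigma)\Big(1-\frac t\sigma\Big)_+^{d-1}\frac{\mathrm d\sigma}\sigma,\qquad f(z)=C_0+d\int_{1/2}^nF_d(\sigma)\,e^{-zd/\sigma}\,\frac{\mathrm d\sigma}\sigma .$$
By Lemma 3.3, $|F^*|\le B$ on $(0,\infty)$ and $|f|\le B$ on $\mathbb H$. For $t\in[1/2,4T]$,
$$|F(t)-F^*(t)|\le7\alpha\sum_{j<d}\frac{jt}n\le\frac{14\alpha d^2T}{n}\le Be^{-d/11}.$$

For $x>0$ we have the identity
$$\mathbb E\Big(1-\frac x\Gamma\Big)_+^{d-1}=\int_x^\infty\frac{(y-x)^{d-1}e^{-y}}{(d-1)!}\,\mathrm dy=e^{-x}.$$
Hence $f(z)=\mathbb E\,F^*(zd/\Gamma)$ for real $z>0$. By (3), replacing $d/\Gamma$ by $U$ changes this expectation by at most $4Be^{-d/11}$. Finally, $zU\in[1/2,4T]$ whenever $z\in[1,2T]$, so we may replace $F^*$ by $F$. $\square$

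### 3.4 Parameter settings and completing the proof

We set:

- $d=\lfloor(\ln n)/5\rfloor$ and $r=4\sqrt d$;
- $T=32c^2$;
- $b=d/20$.

We may assume that $\alpha\le e^{d/50}$, since otherwise the theorem holds for small enough $\kappa$.

Fix $s\in[2,T]$, and take $\nu,\nu'$ from Lemma 2.2. Let $\mathcal D_{\rm near}$ be the mixture of the laws $\mathcal D_{zU}$ with $z\sim\nu$. Let $\mathcal D_{\rm far}$ be the mixture with $z\sim\nu'$.

In the first mixture $t\le4$, so $\|q-p\|>r$ requires $\chi_d^2>2d$. In the second $t\ge16c^2$, so $\|q-p\|\le cr$ requires $\chi_d^2\le d/2$. By (3), Lemma 3.1 applies with $\tau=e^{-d/11}$.

Take the resulting mask, and let $f$ and $B$ be as in Lemma 3.4. The quantities $\alpha/n$, $\tau$ and $Be^{-d/11}$ are all $o(e^{-b})$. Since $0\le F\le\theta$, we obtain
$$\int|\theta-f|\,d\nu\le2\zeta\theta+e^{-b},\qquad\int|f|\,d\nu'\le e^{-b}.\tag{5}$$
Lemma 2.2 then gives
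$$|f(s)|\le Be^{-bs/(4T)}.\tag{6}$$

We use two choices of $s$. The mask and $f$ depend on this choice, but $B$ does not.

**The term $1/c^2$.** Take $s=2$, so that $\nu$ is a point mass. By (5) and $\zeta\le1/4$, we have $|f(2)|\ge\theta/2-e^{-b}\ge1/15$. So (6) gives
$$B\ge\tfrac1{15}\,e^{b/(2T)}.\tag{7}$$

**The term $\sqrt a/c$.** Suppose $aT\ge4$, and take $s=\sqrt{aT}$. The first integral in (5) is at most $2e^{-ab}$. Applying Lemma 2.2 to $\theta-f$ and using (6),
$$\frac17\le|\theta-f(s)|+|f(s)|\le2(B+1)e^{-ab/(2s)}+Be^{-bs/(4T)}\le5B\,e^{-\frac b4\sqrt{a/T}}.$$
Thus
$$B\ge\tfrac1{35}\,e^{\frac b4\sqrt{a/T}}.\tag{8}$$
If $aT<4$, then (8) already follows from (7).

Finally, $b=(1-o(1))(\ln n)/100$ and $B=O(\alpha\log^2n)$. So (7) and (8) give $\alpha\ge n^{\kappa(1/c^2+\sqrt a/c)}$ for an absolute constant $\kappa>0$. $\square$

## 4 Upper Bound

We prove part 2 of Theorem 1.2. Scale so that $r=1$, and set
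$$\beta=\frac{\sqrt{8\ln n}}c,\qquad\ln\lambda=\frac{\beta^2}2+\beta\sqrt{2\ln(1/\zeta)}.$$
Let $\phi_x$ be the density of $\mathcal N(x,\beta^{-2}I)$, and define
$$w(q,p)=\int\min\{\phi_q(y),\lambda\phi_p(y)\}\,dy\in[0,1].$$

**Factorization:** In $L_2(\mathbb R^d\times\mathbb R_+)$, let $u_q$ and $v_p$ be the indicators of the regions under the graphs of $\phi_q$ and $\lambda\phi_p$. Then $w(q,p)=\langle u_q,v_p\rangle$, with $\|u_q\|=1$ and $\|v_p\|=\sqrt\lambda$.

**Near points:** Suppose $\|q-p\|\le1$, and let $\Delta=\beta\|q-p\|\le\beta$. For $y\sim\phi_q$, the variable $\ln(\phi_q(y)/\phi_p(y))$ has law $\mathcal N(\Delta^2/2,\Delta^2)$. It exceeds $\ln\lambda$ with probability at most $\zeta$. Hence $w(q,p)\ge1-\zeta$.

**Far points:** If $\|q-p\|>c$, then
$$w(q,p)\le\int\sqrt{\lambda\phi_q\phi_p}=\sqrt\lambda\,e^{-\beta^2\|q-p\|^2/8}\le\frac{\sqrt\lambda}n .$$

Lemma 2.1 now applies with $R=\sqrt\lambda=n^{2/c^2+2\sqrt a/c+o(1)}$. $\square$

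## A The Exact Exponent

Here we prove Theorem 1.3. On the positive axis, $J_T$ attains its minimum $2\sqrt T/(T+1)$ at $\sqrt T$. Put
$$h_T=\frac2\pi\arcsin\frac{2\sqrt T}{T+1},$$
so that $h_{c^2}=\rho^*$.

### A.1 Lower bound

Fix $\beta>1$. Constants in this subsection may depend on $c$ and $\beta$. Set $T=\beta^4c^2$ and $r^2=2\beta^2d$, and let $t(z)=n(1-e^{-z/n})$.

For every mask, Lemma 3.3 shows that
$$f(z)=\sum_jF_j(n)e^{-jz/n}$$
is analytic on $\mathbb H$, is bounded by $7\alpha$, and equals $F(t(z))$ for real $z>0$.

If $z\le\beta$, then $t(z)\le\beta$, so under $\mathcal D_{t(z)}$ the event $\|q-p\|>r$ requires $\chi^2_d>\beta d$. If $z\ge T$, then $t(z)\ge\beta^3c^2$ for large $n$, so $\|q-p\|\le cr$ requires $\chi_d^2\le d/\beta$. Both events have probability $e^{-\Omega(d)}\le1/n$.

Let $E=(0,1]\cup[T,\infty)$, and let $k$ be the least integer with $\beta^k\ge T$. For $0\le i<k$, put $\nu_i=\nu_{\beta^i,E}$. Form the sum of the following measures:

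- the measures $\nu_i$;
- their images under $z\mapsto\beta z$;
- the unit point masses at $1$ and $\beta^k$.

This sum has total mass $2k+2=O(1)$ and is carried by $(0,\beta]\cup[T,\infty)$. Normalize its two parts, and use them to mix the laws $\mathcal D_{t(z)}$ into $\mathcal D_{\rm near}$ and $\mathcal D_{\rm far}$.

Take the mask from Lemma 3.1, with $\zeta=0$. The integral of $\theta-f$ over the first part and the integral of $f$ over the second part are both $O(\alpha/n)$. Both integrands are nonnegative.

Let $G(z)=f(z)-f(\beta z)$. For $z\le1$ we have $|G(z)|\le(\theta-f(z))+(\theta-f(\beta z))$. For $z\ge T$ we have $|G(z)|\le f(z)+f(\beta z)$. Hence $\int|G|\,d\nu_i=O(\alpha/n)$ for each $i$.

Since $|G|\le14\alpha$ on $\mathbb H$, (1) and (2) give $|G(\beta^i)|=O(\alpha n^{-h_T})$. Telescoping,
$$\frac17-O\Big(\frac\alpha n\Big)\le f(1)-f(\beta^k)=\sum_{i<k}G(\beta^i)=O(\alpha n^{-h_T}).$$
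Thus $\alpha=\Omega(n^{h_T})$. Letting $\beta$ tend to $1$ gives $\alpha\ge n^{\rho^*-o(1)}$. $\square$

### A.2 Upper bound

Scale so that $r=1$, and let $T=c^2$. We use the Chebyshev-type function
$$C(v)=\cosh\Big(\frac{2\ln n}\pi\arccos v\Big).$$
The boundary values of $\arccos$ on the two sides of $[1,\infty)$ are purely imaginary and opposite. Since $\cosh$ is even, $C$ extends analytically to all of $\mathbb H$. It has three properties:

- $|C|\le n$ on $\mathbb H$, because $0\le\operatorname{Re}\arccos v\le\pi/2$ there;
- $|C|\le1$ on $[1,\infty)$;
- $C(v)\ge\frac12n^{(2/\pi)\arccos v}$ for $0<v\le1$.

The map $J_T$ sends $\mathbb H$ into itself. Define
$$G(z)=\frac{C(J_T(z))}{(1+z)^2},\qquad N=\int_1^TG(x)\,dx,\qquad f(z)=\frac1N\int_0^\infty G(z+x)\,dx .$$
The function $G$ is positive on $[1,T]$, and $\frac2\pi\arccos J_T(c)=1-\rho^*$. Integrating over a small neighborhood of $c$ gives $N\ge n^{1-\rho^*-o(1)}$. Also $N\le n$.

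**Accuracy:** On $(0,1]\cup[T,\infty)$ we have $J_T\ge1$, so the integral of $|G|$ over this set is at most $1$. Hence $|f-1|\le1/N$ on $[0,1]$ and $|f|\le1/N$ on $[T,\infty)$. Between these intervals $f$ is decreasing. Therefore
$$w(q,p)=\frac{f(\|q-p\|^2)+1/N}{1+2/N}$$
lies in $[0,1]$. It is at least $1-2/N$ at distances at most $1$, and at most $2/N$ at distances more than $c$.

**Factorization:** For $z\in\mathbb H$ and $x\ge0$, we have $|1+z+x|^2\ge|1+z|^2+x^2$. So
$$|f(z)|\le\frac{\pi n}{2N|1+z|},\qquad|f'(z)|\le\frac n{N|1+z|^2}.$$
Both $f$ and $f'$ thus lie in the Hardy space $H^2(\mathbb H)$, with norm $O(n/N)$. By the Paley–Wiener theorem,
$$f(z)=\int_0^\infty e^{-tz}\psi(t)\,dt$$
for a real function $\psi$ with $\|(1+t)\psi\|_2=O(n/N)$. Cauchy–Schwarz gives $\|\psi\|_1=O(n/N)$.

For each $t\ge0$, the kernel $e^{-t\|q-p\|^2}$ is an inner product of unit vectors. Taking a direct integral over $t$ factors $w$ with norm at most $\|\psi\|_1+1$. Lemma 2.1 applies with $\zeta=0$ and $R=O(n/N)\le n^{\rho^*+o(1)}$. $\square$

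## B Discrepancy

Here we prove Theorem 1.4. One point set must now contain all the scales. We use a product of random walks on a path, each of which spends most of its time at the two ends. Few coordinates are then in transit at once, which keeps the number of typical states small.

**The walk.** Set
$$L=\ln(1600c^2),\qquad m=\lceil1600c^2/L\rceil,\qquad d=\lfloor(\ln n)/4\rfloor,\qquad r^2=160md/L .$$
Give the ends of the path $\{0,\dots,m\}$ weight $mL$, and give every other vertex weight $1$. The total weight $Z$ lies between $2mL$ and $3mL$.

Consider the continuous-time walk that jumps from $i$ to each neighbor at rate $1/\mathrm{weight}(i)$. It is reversible, with stationary law proportional to the weights. The interior has stationary probability at most $1/(2L)$. Let $X_t\in\{0,\dots,m\}^d$ consist of $d$ independent stationary copies of this walk.

**The points.** Let $P$ be the set of states with at most $2d/L$ interior coordinates. Since $\ln m\le L$,
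$$|P|\le3^dm^{2d/L}\le(3e^2)^d\le n .$$
A Chernoff bound gives $\Pr[X_t\notin P]\le e^{(e-1)d/(2L)-2d/L}\le e^{-d/L}$.

**Lemma B.1.** *If $t\le m$, then $\Pr[\|X_t-X_0\|>r]\le e^{-d/L}$. If $t\ge m^2L$, then $\Pr[\|X_t-X_0\|\le cr]\le e^{-d/50}$.*

*Proof.* Let $\Delta$ be the displacement of one coordinate in time $t$.

Suppose $t\le m$. Our walk can be obtained from the walk on $\mathbb Z$ with rate $1$ in each direction, by folding it onto the path and slowing it at the ends. Doob's exponential inequality, with parameter $k/(4m)$, gives
$$\Pr[|\Delta|\ge k]\le2e^{-k^2/(8m)}\qquad(0\le k\le m)$$
from every starting vertex. Since $|\Delta|\le m$, it follows that $\mathbb E\,e^{\Delta^2/(16m)}\le3$.

A walk started at an end moves by time $t$ with probability at most $1/L$. If it moves, then $\Delta^2\le2+2\Delta'^2$, where $\Delta'$ is the displacement after the first jump. By the strong Markov property, in stationarity
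$$\mathbb E\,e^{\Delta^2/(32m)}\le1+\frac{3-1}{2L}+\frac{3e^{1/16}-1}L\le e^{4/L}.$$
Since $r^2/(32m)=5d/L$, Markov's inequality gives the first claim.

Now suppose $t\ge m^2L$. Every function $\psi$ on the path satisfies
$$\operatorname{Var}\psi\le\frac14(\max\psi-\min\psi)^2\le\frac m4\sum_i(\psi(i+1)-\psi(i))^2 .$$
The Dirichlet form is the last sum divided by $Z$, so the spectral gap is at least $4/(3m^2L)$. The stationary position has variance at least $m^2/6$. Hence
$$\mathbb E\Delta^2\ge2(1-e^{-4/3})\frac{m^2}6\ge\frac{m^2}5 .$$
By Hoeffding's inequality, $\|X_t-X_0\|^2\le m^2d/10$ has probability at most $e^{-d/50}$. Finally, $c^2r^2\le m^2d/10$ by the choice of $m$. $\square$

*Proof of Theorem 1.4.* Let $K=\gamma_2(M)$, and write $M(q,p)=\langle u_q,v_p\rangle$ with $\|u_q\|\le1$ and $\|v_p\|\le K$. Extend $u$, $v$ and $M$ by zero outside $P$.

Let $\pi$ be the stationary law of $X_t$, and let $-\mathcal L$ be its generator. The operator $\mathcal L$ is self-adjoint and positive semidefinite on $L_2(\pi)$. Therefore
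$$f(z)=\sum_q\pi(q)\,u_q^{\top}\big(e^{-zm\mathcal L/2}v\big)_q$$
is analytic on $\mathbb H$ and satisfies $|f|\le K$ there. For real $z>0$ it equals $\mathbb E\,M(X_0,X_{zm/2})$.

Put $T=2mL$. By Lemma B.1 and the bound on $\Pr[X_t\notin P]$,
$$|1-f|\le3e^{-d/L}\ \text{ on }[1,2],\qquad|f|\le e^{-d/50}\ \text{ on }[T,2T].$$
Apply Lemma 2.2 to $1-f$ and to $f$ at $s=\sqrt{T/L}\in[2,T]$. This gives
$$1\le|1-f(s)|+|f(s)|\le4(K+1)\exp\Big(-\frac d{200\sqrt{TL}}\Big).$$
Since $TL=O(c^2\log2c)$, the bound on $\gamma_2(M)$ follows. For the discrepancy statement, take $M$ to be the incidence matrix of the sets $R_q$ and apply the inequality of [MNT20] from Section 2. $\square$

**Remark.** In any $n$-point metric space, the sparse covers of [AP90] give sandwiched sets whose incidence matrix has $\gamma_2\le n^{O(1/c)}$. So the exponent in Theorem 1.4 is within a factor $O(\sqrt{\log2c})$ of the best possible.

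The theorem also has a consequence without privacy, by the argument of [Lar14]. Suppose a data structure maintains linear counters over changing weights on $P$, and returns the exact total weight of a fixed sandwiched set $R_q$ as a linear combination of counters. Suppose all coefficients are bounded, an update changes at most $t_u$ counters, and a query reads at most $t_q$. Then $\gamma_2(M)=O(\sqrt{t_ut_q})$, so $t_ut_q\ge n^{\Omega(1/(c\sqrt{\log2c}))}$. By comparison, approximate near neighbor *search* admits update and query time $n^{O(1/c^2)}$ in this dimension [ALRW17].
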